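# Online Learning with Nasty Matrix Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the nasty experts model, the losses of each of $K$ experts are misreported by at most $C$ in total, and the learner is charged its true loss. When some expert is perfect, the minimax risk is known to be $\Theta(C\log K)$. Many bounds for experts survive unchanged when loss vectors are replaced by $K\times K$ loss matrices. We ask whether this one does, and show that it does not: over long horizons the minimax risk is $\Theta(C\log^2K/\log\log K)$. Without a perfect expert, the minimax regret over a long horizon $T$ is $\Theta(\sqrt{T\log K}+C\log^2K)$. We determine both quantities up to absolute constants for every $T\ge C\log K$, with efficient algorithms. As an application, we find the minimax risk of learning a hyperplane online from points that are corrupted within a budget in every direction.**

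## I. Introduction

Papagiannis, Szpankowski and Wu [9] introduced prediction with *nasty experts*. The learner sees only perturbed losses, is evaluated on the true ones, and knows that each expert's losses are perturbed by at most $C$ in total. They proved that if one of the $K$ experts has zero true loss, the minimax risk is $\Theta(C\log K)$.

Prediction with experts has a standard matrix version, which underlies online principal component analysis [12], [14]. The experts are the unit vectors $u\in\mathbb R^K$, and a positive semidefinite matrix $L_t$ gives expert $u$ the loss $u^\top L_tu$. Diagonal matrices recover the ordinary problem. Without noise, the usual regret bounds carry over unchanged, which Warmuth called a "free matrix lunch" [13].

Is the lunch still free under nasty noise? Applying [9] to a net of the sphere gives a bound at least linear in $K$, while the diagonal case suggests $C\log K$. The new difficulty is that the set of plausible experts can *rotate* as it shrinks, and so move into directions whose budget is unspent.

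*a) Summary of Results:* For $T\ge CK$, the minimax rates are as follows.

| | Diagonal losses | Matrix losses |
|---|---|---|
| Some expert is perfect | $C\log K$ [9] | $C\log^2K/\log\log K$ |
| No such assumption | $\sqrt{T\log K}+C\log K$ (Remark 1) | $\sqrt{T\log K}+C\log^2K$ |

The right column is our main result. Nasty noise is strictly more expensive for matrices. Moreover, a perfect expert lowers its price by a factor of order exactly $\log\log K$, an effect absent from the diagonal case.

Our algorithms add an artificial penalty to any direction on which they are about to place too much new weight. The lower bounds come from a tree of coordinates whose relative signs are revealed gradually.

*b) Related Work:* The closest work is [9] and its sequel [11], which obtains risk $\tilde\Theta(C\log K)$ without knowing $C$. Both concern finitely many experts. Other models, such as [3], [15], count corrupted rounds or sum the norms of the perturbations. Under our budget that sum can be as large as $KC$. Asi et al. [4] show that near-optimal regret is possible while following few distinct experts. Like them, and like [1], we pay for increased weight with negative regret. Our base predictors use matrix exponential weights [12], [14] and inverse-power weights (cf. [2]).

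Two tools come from noncommutative analysis. The subspaces in our algorithms are an online form of Cuculescu's projections [5], intersected across scales as in [10]. Our lower bound uses the truncated Hilbert matrix, which causes the dimensional growth in the matrix Carleson embedding theorem [8] and the squared constant in the noncommutative Doob inequality [6], [7]. We prove the forms of both tools that we need.

## II. Problem Setup

Logarithms written $\log$ are to base 2. We write $\langle X,Y\rangle=\operatorname{tr}(XY)$ and $|X|=(X^2)^{1/2}$ for real symmetric matrices. The Euclidean and operator norms are $\|\cdot\|$, and the Schatten norms are $\|\cdot\|_p$. In each round $t=1,\dots,T$:

1. Nature holds a secret true loss $0\preceq L_t\preceq I$.
2. The learner chooses $\rho_t\succeq0$ with $\operatorname{tr}\rho_t=1$ and follows a random unit vector with second moment $\rho_t$. Its expected loss is $\langle\rho_t,L_t\rangle$.
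3. Nature reveals a noisy loss $0\preceq\tilde L_t\preceq I$.

The budget is that of [9], with vectors replaced by matrices:
$$\sum_{t=1}^T|L_t-\tilde L_t|\preceq CI.\tag{1}$$
The learner knows $T$, $K$ and $C$. Let $L^*=\lambda_{\min}(\sum_tL_t)$, with unit eigenvector $u^*$, and define
$$\mathsf{regret}_{T,K,C}=\inf_{\text{learner}}\ \sup_{L^T,\tilde L^T}\Big(\sum_{t=1}^T\langle\rho_t,L_t\rangle-L^*\Big),$$
where the supremum is over sequences satisfying (1). We define $\mathsf{risk}_{T,K,C}$ in the same way, with the additional constraint $L^*=0$. By linearity, we may take $\rho_t$ to be a deterministic function of the earlier noisy losses.

Our upper bounds use only the following consequence of (1). If $0\preceq X_t\preceq A$ for all $t$, then
$$\sum_t|\langle X_t,L_t-\tilde L_t\rangle|\le C\operatorname{tr}A.\tag{2}$$
Indeed, each term is at most $\langle A,|L_t-\tilde L_t|\rangle$. Taking $X_t=A=u^*u^{*\top}$ shows that $u^*$ has total noisy loss at most $L^*+C$.

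## III. Main Results

Throughout, $K\ge16$, $C\ge1$ and $\tau:=T/(C\log K)\ge1$. All implied constants are absolute.

**Theorem 1.** *We have*
$$\mathsf{risk}_{T,K,C}=\Theta\left(C\log K\cdot\min\Big\{\log(2\tau),\ \frac{\log K}{\log\log K}\Big\}\right).$$

In the diagonal case, the order of the risk stops growing at $T=C\log K$. For matrices it keeps growing until $T/C=K^{\Theta(1/\log\log K)}$.

**Theorem 2.** *We have*
$$\mathsf{regret}_{T,K,C}=\Theta\left(\sqrt{T\log K}+C\log K\cdot\min\{\log(2\tau),\ \log K\}\right).$$

The upper bounds are attained by Algorithms 1 and 2, which need $\operatorname{poly}(K)$ eigendecompositions per round.

*a) Implications:* Consider learning a hyperplane from corrupted points. The true points $x_t$ lie in the unit ball and in an unknown hyperplane through the origin. The learner predicts a hyperplane $\hat u_t^\perp$, pays the squared distance $(\hat u_t^\top x_t)^2$, and sees only a point $\tilde x_t$ of the unit ball. Assume that
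$$\sum_t\big|(u^\top x_t)^2-(u^\top\tilde x_t)^2\big|\le C\quad\text{for every unit vector }u.\tag{3}$$
This is exactly the model of [9], with one expert for each hyperplane.

**Theorem 3.** *The minimax risk of this problem is $O(C\log^2K/\log\log K)$ for every $T$. It is $\Omega(C\log^2K/\log\log K)$ once $T$ is large enough in terms of $K$ and $C$.*

## IV. Proof of Theorem 1

We begin with the upper bound. By (2), the noise is cheap if all predictions lie below one matrix of small trace. The first lemma constructs such a matrix.

Let $J=\lceil\log K\rceil$. We say that subspaces $V_1,\dots,V_J$ *control* a matrix $0\preceq M\preceq I$ if $v^\top Mv\le4^{-j}$ for every $j$ and every unit $v\in V_j$. Put
$$N_\alpha=\sum_{j=1}^J4^{-\alpha j}\operatorname{codim}V_j,\qquad\varepsilon_r=3\cdot2^{-r}\,1\{r<J\}.$$

**Lemma 1.** *There are matrices $A_\alpha\succeq0$ for $\alpha\in[\frac12,1]$, depending only on the subspaces, such that $\operatorname{tr}A_\alpha\le4N_\alpha+1$ and every controlled $M$ satisfies the following.*

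*(a) If $\alpha=1-\gamma$ with $0<\gamma\le\frac13$, then $M^\alpha\preceq(4/\gamma)A_\alpha$.*

*(b) If $\operatorname{tr}M=1$ and $r\ge1$ is an integer, there is $X$ with $0\preceq X\preceq(2r+3)A_1$ and $\|M-X\|_1\le\varepsilon_r$.*

*Proof.* Let $U_0=\mathbb R^K$, $U_j=V_1\cap\dots\cap V_j$ and $U_{J+1}=\{0\}$. For $0\le j\le J$, let $P_j$ project onto $U_j\cap U_{j+1}^\perp$, and set $A_\alpha=\sum_j4^{-\alpha j}P_j$. The trace bound holds because $\operatorname{rank}P_j\le\operatorname{codim}V_{j+1}$ for $j<J$, and $K4^{-\alpha J}\le1$.

By Jensen's inequality, $\|M^{\theta/2}P_j\|\le2^{-\theta j}$ for $0<\theta\le1$. We also use Schur's test: for symmetric $X$,
$$\|P_iXP_j\|\le2^{-\alpha(i+j)}c_{j-i}\ \text{ for all }i\le j\quad\Longrightarrow\quad X\preceq\Big(\sum_{k\in\mathbb Z}c_{|k|}\Big)A_\alpha.\tag{4}$$
To see this, put $y_j=2^{-\alpha j}\|P_ju\|$. Then $u^\top Xu\le\sum_{i,j}c_{|i-j|}y_iy_j$, and $2y_iy_j\le y_i^2+y_j^2$.

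(a) For $i\le j$,
$$\|P_iM^\alpha P_j\|\le\|M^{\alpha-1/2}P_i\|\,\|M^{1/2}P_j\|\le2^{-\alpha(i+j)}2^{-\gamma(j-i)}.$$
Apply (4), using $\sum_k2^{-\gamma|k|}\le1+2/(\gamma\ln2)\le4/\gamma$.

(b) Let $F=\sum_jM^{1/2}1\{M\le4^{r-j}\}P_j$, where the indicator denotes a spectral projection. Set $X=F^\top F$. For $i\le j$,
$$\|P_iXP_j\|=\|P_iM1\{M\le4^{r-j}\}P_j\|\le\min\{2^{-i},2^{r-j}\}\,2^{-j}.$$
Thus (4) applies with $c_k=\min\{1,2^{r-k}\}$, and $\sum_kc_{|k|}=2r+3$.

Let $R=M^{1/2}-F$, which vanishes if $r\ge J$. Take a unit eigenvector $\psi$ of $M$ with eigenvalue $\mu$. If no $j\le J$ has $4^{r-j}<\mu$, then $R^\top\psi=0$. Otherwise, for the least such $j$, the vector $R^\top\psi$ is the projection of $M^{1/2}\psi$ onto $U_j$. Its squared norm is at most $4^{-j}<4^{-r}\mu$. Summing over an eigenbasis gives $\|R\|_2\le2^{-r}$. Hence
$$\|M-X\|_1\le2\|M^{1/2}\|_2\|R\|_2+\|R\|_2^2\le3\cdot2^{-r}.\qquad\square$$

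Whenever control fails in a direction, our algorithms penalize that direction and remove it from the subspace.

> **Algorithm 1** Penalized exponential weights
>
> **Input:** integer $r\ge1$, $\Lambda=(2r+3)C$, and $0<\eta\le1/(8\Lambda)$.
>
> Write $\rho(W)=e^{-W}/\operatorname{tr}e^{-W}$. Start with $W=0$ and all $V_j=\mathbb R^K$. In round $t$:
> 1. While some $j$ and unit $v\in V_j$ have $v^\top\rho(W)v>4^{-j}$, set $W\leftarrow W+8\Lambda\eta\,vv^\top$ and $V_j\leftarrow V_j\cap v^\perp$.
> 2. Predict $\rho_t=\rho(W)$, observe $\tilde L_t$, and set $W\leftarrow W+\eta\tilde L_t$.

**Lemma 2.** *Algorithm 1 satisfies*
$$\sum_t\langle\rho_t,L_t\rangle\le(1+\eta)\Big(L^*+C+8\Lambda J+\frac{\ln K}\eta\Big)+\Lambda+\varepsilon_rT.$$

*Proof.* Let $\Phi(W)=-\ln\operatorname{tr}e^{-W}$. For $0\preceq X\preceq I$ and $a>0$, the Golden–Thompson inequality and $e^{-aX}\preceq I-(1-e^{-a})X$ give
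$$\Phi(W+aX)-\Phi(W)\ge\frac a{1+a}\langle\rho(W),X\rangle.$$
In particular, a penalty at level $j$ raises $\Phi$ by at least $4\Lambda\eta\,4^{-j}$.

The vectors penalized at level $j$ are orthonormal, and their number is the final codimension of $V_j$. All penalties therefore sum to at most $8\Lambda\eta JI$. Since $\Phi(0)=-\ln K$ and $\Phi(W)\le u^{*\top}Wu^*$, we get
$$\frac\eta{1+\eta}\sum_t\langle\rho_t,\tilde L_t\rangle+4\Lambda\eta N_1\le\ln K+\eta(L^*+C)+8\Lambda\eta J,$$
where $N_1$ refers to the final subspaces.

These subspaces control every $\rho_t$, because the $V_j$ only shrink. Lemma 1(b), (2) and $\|L_t-\tilde L_t\|\le1$ give
$$\sum_t\langle\rho_t,L_t-\tilde L_t\rangle\le\Lambda(4N_1+1)+\varepsilon_rT.$$
Multiply the previous display by $(1+\eta)/\eta$ and add. The term $4\Lambda N_1$ on the right is absorbed by the left side. □

Take $r=\min\{J,\lceil\log(2\tau)\rceil\}$, so that $\varepsilon_rT=O(C\log K)$. With $\eta=1/(8\Lambda)$ we obtain
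$$\mathsf{risk}_{T,K,C}=O(C\log K\cdot\log(2\tau)).\tag{5}$$

To gain the factor $\log\log K$, we use the fact that a perfect expert has little mass in directions of large accumulated loss. Those directions can therefore be penalized more heavily.

Fix an integer $q\ge2$, and let $\gamma=1/(q+1)$ and $\alpha=1-\gamma$. For $W\succ0$ define
$$\sigma_p(W)=(\operatorname{tr}W^{-p})^{-1/p},\qquad\sigma=\sigma_q,\qquad M(W)=(W/\sigma(W))^{-q-1}.$$
Each $\sigma_p$ is increasing in $W$, is at most $\lambda_{\min}(W)$, and has gradient $\sigma_p^{p+1}W^{-p-1}$. Thus $\nabla\sigma=M\preceq I$ and $\operatorname{tr}M^\alpha=1$.

> **Algorithm 2** Penalized power weights
>
> To *open an epoch*, set $W_0=W$ and $\bar\sigma=\sigma(W)$, and let $V_j$ be the span of the eigenvectors of $M(W)$ with eigenvalue at most $4^{-j}$.
>
> Start with $W=qCI$ and open an epoch. In round $t$:
> 1. If $\sigma(W)\ge4\bar\sigma$, open a new epoch.
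> 2. If some $j$ and unit $v\in V_j$ have $v^\top M(W)v>4^{-j}$, set $W\leftarrow W+\gamma4^{\gamma j}\bar\sigma\,vv^\top$ and $V_j\leftarrow V_j\cap v^\perp$, and return to step 1.
> 3. Predict $\rho_t=M(W)^\alpha$, observe $\tilde L_t$, and set $W\leftarrow W+\tilde L_t$.

**Lemma 3.** *If $L^*=0$, Algorithm 2 satisfies*
$$\sum_t\langle\rho_t,L_t\rangle\le8e\,qCK^{3/q}+144\,C(q+1)^2\Big(2+\frac{\log K}q\Big).$$

*Proof.* Recall that the derivative of $W^{-p}$ in direction $X$ is $-\sum_{a=1}^pW^{-a}XW^{-(p+1-a)}$.

*Number of epochs.* Within an epoch, the vectors penalized at level $j$ are orthonormal. They lie in the spectral subspace where $W_0\ge4^{\gamma j}\bar\sigma$. The penalties of the epoch therefore sum to at most
$$\sum_j\gamma4^{\gamma j}\bar\sigma\,1\{W_0\ge4^{\gamma j}\bar\sigma\}\preceq\frac\gamma{1-4^{-\gamma}}W_0\preceq W_0.$$
The noisy losses add at most $C$ to $u^{*\top}Wu^*$ in total. So at the end of the $k$-th epoch,
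$$4^kqCK^{-1/q}\le\sigma(W)\le u^{*\top}Wu^*\le2^k(qC+C).$$
It follows that $2^k\le2K^{1/q}$. Counting the unfinished epoch, there are at most $2+(\log K)/q$ epochs, and at all times
$$u^{*\top}Wu^*\le8qCK^{1/q}.\tag{6}$$
Each epoch has at most $JK$ penalties, so every round terminates.

*Gain from a penalty.* Consider a penalty at level $j$. For $0\le x\le\gamma4^{\gamma j}\bar\sigma$, put $W_x=W+xvv^\top$ and $f(x)=v^\top W_x^{-q-1}v$. (Here $W_x$ starts from the current $W$.) Jensen's inequality gives $v^\top W_x^{-a}v\le f^{a\gamma}$ for $1\le a\le q+1$. Hence $f'\ge-f^{1+\gamma}/\gamma$, that is, $(f^{-\gamma})'\le1$.

The penalty condition says that $f(0)^{-\gamma}<4^{\gamma j}\sigma(W)$. Since $\bar\sigma\le\sigma(W)$, we get $f(x)^{-\gamma}\le(1+\gamma)4^{\gamma j}\sigma(W)$. Therefore
$$\frac d{dx}\sigma(W_x)=\sigma(W_x)^{q+1}f(x)\ge(1+\gamma)^{-1/\gamma}4^{-j}\ge4^{-j}/e.$$
The penalty thus raises $\sigma$ by at least $\gamma\bar\sigma4^{-\alpha j}/e$.

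*Cost of the noise.* When an epoch opens, let $\mu_i$ be the eigenvalues of $M(W)$. Then
$$N_\alpha=\sum_i\ \sum_{j:\,4^{-j}<\mu_i}4^{-\alpha j}\le2\sum_i\mu_i^\alpha=2.$$
At the last prediction of the epoch, $\sigma$ has risen by less than $3\bar\sigma$. At that moment $N_\alpha\le2+3e/\gamma$, and so $\operatorname{tr}A_\alpha\le36/\gamma$. The subspaces at that moment control $M(W)$ at every prediction of the epoch. By Lemma 1(a) and (2), the true loss in the epoch exceeds the noisy loss by at most $144C/\gamma^2$.

*Noisy loss.* Now put $X=\tilde L_t$, $W_x=W+xX$ and $g(x)=\langle W_x^{-q},X\rangle$ for $0\le x\le1$. The weighted AM–GM inequality in an eigenbasis of $W_x$ gives
$$\operatorname{tr}\big(W_x^{-a}XW_x^{-(q+1-a)}X\big)\le\langle W_x^{-q-1},X^2\rangle\le g(x)/q,$$
where the last step uses $X^2\preceq X$ and $W_x\succeq qI$. Thus $g'\ge-g$ and $g(x)\ge g(0)/e$. The update therefore raises $\sigma_{q-1}$ by at least
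$$\frac{\sigma_{q-1}(W)^q\,g(0)}e=\frac1e\Big(\frac{\sigma_{q-1}(W)}{\sigma_q(W)}\Big)^q\langle\rho_t,\tilde L_t\rangle\ge\frac{\langle\rho_t,\tilde L_t\rangle}{eK^{1/(q-1)}},$$
by the power mean inequality. Summing over $t$ and using (6) bounds the total noisy loss by $8e\,qCK^{3/q}$. □

For $q=\lceil3\log K/\log\log K\rceil$ we have $K^{3/q}\le\log K$, so Lemma 3 gives risk $O(C\log^2K/\log\log K)$. Together with (5), this proves the upper bound in Theorem 1.

One construction gives the lower bounds in both theorems. It uses a tree of depth $m$. Constant depth suffices for regret, while a depth of order $\log\log K$ lets us make one expert perfect.

**Lemma 4.** *Let $m,n\ge1$ be integers with $(3n-1)^m\le K$ and $Cmn\le T$. If $m\ge12$, then*
$$\mathsf{regret}_{T,K,C}\ge\frac{Cm\ln^2(2n+1)}{1024\pi^2}.$$
*If $m\ge40\ln\ln K$, the same bound holds for $\mathsf{risk}_{T,K,C}$.*

*Proof.* Index coordinates by the words of length $m$ over $\{1,\dots,3n-1\}$. On any remaining coordinates, set both losses to the identity while the construction runs. This affects none of the estimates below. Leftover rounds have zero losses.

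For a set $B$ of coordinates, let $\chi_B$ be its indicator, normalized to unit length. For a word $w$, let $\chi_w$ be this vector for the set of coordinates with prefix $w$. Put
$$S=\lceil mn/4\rceil,\qquad\kappa=\frac{\ln^2(2n+1)}{8\pi^2n}\le1.$$

*Partitions.* Give letter $i$ the weight $\phi(i)=\min\{n,\max\{0,i-n\}\}$, and give a word the sum of the weights of its letters. Fix an integer $0\le s<S$. Call a coordinate $x$ *loose* if $\phi(x)\le s$. The partition $\Pi_s$ has the loose coordinates as singletons, and groups the others by their longest prefix $w$ with $\phi(w)\le s$.

For such a prefix, $a=s-\phi(w)$ lies in $\{0,\dots,n-1\}$. The cell consists of all coordinates beginning with $wi$ for some $i>n+a$. We call it the cell $(w,a)$. For a coordinate that is not loose at $s+1$, its prefix for $s+1$ determines its prefix for $s$. Hence $\Pi_{s+1}$ refines $\Pi_s$.

Let $Z_s$ project onto the loose coordinates, and let $p_s$ be their fraction. A uniform letter has weight in $[0,n]$ with mean $n/2$, and $s<mn/4$. Hoeffding's inequality gives
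$$p_s\le e^{-m/8}.\tag{7}$$

*Hidden losses.* For $|w|<m$ and $0\le a<n$, define
$$h_{w,a}=\sum_{l=1-n}^{n}\frac{\chi_{w(n+a+l)}}{2l-1},\qquad H_s=\frac1{\pi^2}\sum_{(w,a)\in\Pi_s}h_{w,a}h_{w,a}^\top,$$
where $w(n+a+l)$ is $w$ followed by the letter $n+a+l$. We claim that
$$H_s\chi_\emptyset=0,\qquad\sum_sH_s\preceq I,\qquad\chi_B^\top H_s\chi_B\ge\kappa\ \text{ for each cell }B=(w,a)\text{ of }\Pi_s.\tag{8}$$

The coefficients of $h_{w,a}$ sum to zero, so it lies in $\operatorname{span}_i\{\chi_{wi}\}\cap\chi_w^\perp$. For different $w$, these spaces are orthogonal to one another and to $\chi_\emptyset$. This proves the first claim.

Each pair $(w,a)$ occurs for at most one $s$. The second claim therefore reduces to $\sum_ah_{w,a}h_{w,a}^\top\preceq\pi^2I$ for a fixed $w$. This is a bound on a convolution, whose Fourier multiplier at frequency $2y$ has modulus $2|\varphi(y)|$, where
$$\varphi(y)=\sum_{l=1}^n\frac{\sin((2l-1)y)}{2l-1}=\int_0^y\frac{\sin2nz}{2\sin z}\,dz.$$
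By symmetry, take $y\in[0,\pi/2]$. There the arches of the integrand alternate in sign and decrease in area. So $0\le\varphi(y)\le\varphi(\pi/(2n))\le\pi/2$, as needed.

The third claim follows from
$$\chi_B^\top h_{w,a}=\frac1{\sqrt{2n-1-a}}\sum_{l=1}^n\frac1{2l-1}\ge\frac{\ln(2n+1)}{\sqrt{8n}}.$$

*Random signs.* Let $D$ be a diagonal matrix of independent uniform signs. Put $G_s=DH_sD$ and $u_0=D\chi_\emptyset$. Let $\mathcal F_s$ be generated by the products $D_{xx}D_{yy}$ with $x,y$ in a common cell of $\Pi_s$. Then $\mathcal F_{s+1}\subseteq\mathcal F_s$.

For $B\in\Pi_s$, let $\xi_B$ be the sign of its first coordinate, and let $f_B=\xi_BD\chi_B$. The $f_B$ are orthonormal and $\mathcal F_s$-measurable. Let $Q_s$ project onto their span, which contains $u_0$ and the range of $Z_s$.

Given $\mathcal F_s$, the $\xi_B$ are independent uniform signs, and $f_B^\top G_sf_{B'}=\xi_B\xi_{B'}\chi_B^\top H_s\chi_{B'}$. Hence the compression of $\bar G_s=\mathbb E[G_s\mid\mathcal F_s]$ to the range of $Q_s$ is diagonal in the basis $(f_B)$. By (8), $y^\top(\bar G_s+\kappa Z_s)y\ge\kappa\|y\|^2$ for $y$ in that range. For $z$ orthogonal to the range, $0\preceq\bar G_s\preceq I$ gives
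$$(y+z)^\top\bar G_s(y+z)\ge\tfrac12y^\top\bar G_sy-\|z\|^2.$$
Combining these bounds,
$$\bar G_s+\kappa Z_s+2(I-Q_s)\succeq\tfrac\kappa2I.\tag{9}$$

*Regret.* Nature runs the stages $s=S-1,\dots,0$ in this order, each for $\lfloor C\rfloor$ rounds. In stage $s$ it uses
$$\tilde L=\tfrac14\big(\kappa Z_s+2(I-Q_s)\big),\qquad L=\tilde L+\tfrac14G_s.$$
Both matrices lie between $0$ and $I$, and (8) implies (1). The learner's predictions in stage $s$ are $\mathcal F_s$-measurable. By (9), its expected loss is at least $\kappa/8$ per round. The loss of $u_0$ is $\kappa p_s/4$, which is at most $\kappa/16$ by (7) when $m\ge12$. Some choice of signs therefore gives regret at least $\lfloor C\rfloor S\kappa/16$, which proves the first bound.

*Risk.* Now let $m\ge40\ln\ln K$, so that $e^{m/16}\ge\max\{8,\ln^2K\}$. Put $P=I-u_0u_0^\top$. Keep $\tilde L$, and replace the true loss by
$$L'=\tfrac14\big(\kappa PZ_sP+2(I-Q_s)+G_s\big).\tag{10}$$
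Then $0\preceq L'\preceq I$ and $L'u_0=0$, so $u_0$ is perfect.

We have $\|Z_sP-Z_s\|=\sqrt{p_s}$. Hence $\Delta_s=\kappa(PZ_sP-Z_s)$ has norm at most $\delta:=2\kappa e^{-m/16}\le\kappa/4$. By (9), $\mathbb E[L'\mid\mathcal F_s]\succeq(\kappa/16)I$, which gives expected loss at least $\lfloor C\rfloor S\kappa/16$.

It remains to check the budget. Since $2n+1\le(3n-1)^2$, we have $S\kappa\le\ln^2K/(2\pi^2)$, and so $3S\delta\le1$. Since $G_s+\Delta_s\succeq-\delta I$,
$$|G_s+\Delta_s|\preceq G_s+\Delta_s+2\delta I\preceq G_s+3\delta I.$$
The left side of (1) is therefore at most $\frac C4(1+3S\delta)I\preceq CI$. □

To choose the parameters, let $m_0=\lceil40\ln\ln K\rceil$ and
$$\ell=\min\{\ln(e\tau),\ (\ln K)/m_0\}.$$
If $\ell\ge4$, take $n=\lfloor e^\ell/3\rfloor$ and $m=\lfloor(\ln K)/\ell\rfloor\ge m_0$. Then $(3n-1)^m\le K$ and $Cmn\le T$. Moreover, $\ln(2n+1)\ge\ell/2$ and $m\ge(\ln K)/(2\ell)$. Lemma 4 gives risk $\Omega(C\ell\log K)$.

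If $\ell<4$, we use [9, Lemma 2]: for integer $C$ and $T\ge C\log K$, diagonal losses with a perfect expert force risk at least $\frac12C(\log K-1)$. Only the diagonal of $\rho_t$ matters against such losses. Applying this with $\lfloor C\rfloor$ again gives $\Omega(C\ell\log K)$. This completes the proof of Theorem 1.

## V. Proof of Theorem 2

For the upper bound, apply Lemma 2 with
$$r=\min\{J,\lceil\log(2\tau)\rceil\},\qquad\eta=\min\big\{1/(8\Lambda),\sqrt{(\ln K)/T}\big\}.$$
Since $L^*\le T$, the regret is $O(\sqrt{T\log K}+rC\log K)$.

For the lower bound, repeat the choice of parameters above with $m_0=12$. The first part of Lemma 4, or [9, Lemma 2] when $\ell<4$, gives $\Omega(C\log K\cdot\min\{\log(2\tau),\log K\})$.

The term $\sqrt{T\log K}$ is the classical noiseless bound. Let $k=\lfloor\log K\rfloor$ and use $k$ blocks of $\lfloor T/k\rfloor$ rounds with diagonal losses. In each round of block $i$, toss a fair coin and give coordinate $x\in\{0,1\}^k$ loss 1 if $x_i$ differs from it, and loss 0 otherwise. Any other coordinates have loss 1. The learner loses at least $1/2$ per round in expectation, while the best coordinate does better by $\Omega(\sqrt{T/k})$ per block. The larger of the two lower bounds proves the theorem. □

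**Remark 1.** For diagonal losses, Algorithm 1 can always penalize coordinate vectors. Then each $\rho_t$ commutes with the $P_j$, so $\rho_t\preceq A_1$. Lemma 2 holds with $\Lambda=C$ and no $\varepsilon_r$ term, giving regret $O(\sqrt{T\log K}+C\log K)$. The two diagonal lower bounds above match this.

## VI. Proof of Theorem 3

For the upper bound, it suffices to show that (3) implies (2) with budget $\pi C/2$, since Lemma 3 then applies.

Let $E_t=x_tx_t^\top-\tilde x_t\tilde x_t^\top$ and $0\preceq X_t\preceq A$. The matrix $A^{1/2}E_tA^{1/2}$ has eigenvalues $\lambda_+\ge0\ge-\lambda_-$, and all its others are zero. Writing $X_t=A^{1/2}YA^{1/2}$ with $0\preceq Y\preceq I$ gives $|\langle X_t,E_t\rangle|\le\max\{\lambda_+,\lambda_-\}$.

For independent standard Gaussians $g_1,g_2$ and any real $c$, the triangle inequality gives $2\,\mathbb E|g_1^2-c|\ge\mathbb E|g_1^2-g_2^2|=4/\pi$. So for $u\sim\mathcal N(0,A)$,
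$$\mathbb E|u^\top E_tu|=\mathbb E|\lambda_+g_1^2-\lambda_-g_2^2|\ge\tfrac2\pi\max\{\lambda_+,\lambda_-\}.$$
By (3), the left sides sum to at most $C\,\mathbb E\|u\|^2=C\operatorname{tr}A$, as required.

For the lower bound, take $\ell=(\ln K)/\lceil40\ln\ln K\rceil$. If $\ell<4$, then $K$ is bounded. In that case, repeat a uniformly random coordinate vector $\lfloor C\rfloor$ times while reporting zero. This costs the learner $\lfloor C\rfloor/K=\Omega(C)$.

Otherwise choose $m,n$ from $\ell$ as before, and split stage $s$ of (10) into the following pairs $(x,\tilde x)$:

- $(y,y)$ for each column $y$ of $(I-Q_s)/\sqrt2$, and for each unused coordinate vector $y$;
- $(Dh_{w,a}/(2\pi),\,0)$ for each cell $(w,a)$ of $\Pi_s$;
- $(\sqrt\kappa\,Py/2,\ \sqrt\kappa\,y/2)$ for each loose coordinate vector $y$.

The matrices $xx^\top$ sum to $L'$, so every $x$ lies in the unit ball and in $u_0^\perp$. The list of reports is $\mathcal F_s$-measurable and has a deterministic length $N$. For a unit vector $u$, Cauchy–Schwarz bounds the total discrepancy of the list by
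$$\tfrac14u^\top G_su+\tfrac\kappa4\|Z_s(Pu-u)\|\,\|Pu+u\|\le\tfrac14(u^\top G_su+\delta).$$
Summed over all stages, this is at most $1/2$.

Fix a large integer $R\ge C$, and let stage $s$ last $RN$ rounds. In each round, draw a pair from the list uniformly and independently, and scale it by $\sqrt{C/R}$. If that entry has already been drawn $2R$ times in the stage, replace it by $(0,0)$. Then (3) holds surely.

Since $\mathbb E[L'\mid\mathcal F_s]\succeq(\kappa/16)I$, the learner's expected loss on the drawn vectors, before replacement, is at least $C\kappa/16$ per stage. Each entry's count has mean $R$ and variance at most $R$. So the expected number of replacements is at most $N\sqrt R$, and they remove expected loss at most $CN/\sqrt R$. For large $R$, the risk is at least
$$CS\kappa/32=\Omega(C\log^2K/\log\log K).\qquad\square$$

**Problem 1 (Open Problem).** *For losses of arbitrary rank, replace (1) by the weaker condition that $\sum_t|u^\top(L_t-\tilde L_t)u|\le C$ for every unit vector $u$. Our lower bounds still apply. Does a perfect expert still save a factor $\log\log K$?*
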